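# Parameter Lifting for Markov Chains

Claude

*Autonomous unpublished manuscript*

### Trading States for Regions

**Abstract.** Parameter lifting is the standard technique for verifying a parametric Markov chain (pMC). It splits the parameter space into rectangular regions and checks one parameter-free model per region. The number of regions depends on how the chain is written down, which motivates replacing it by another chain with the same solution function. How much can such preprocessing achieve? This paper answers the question for the locally monotone pMCs that parameter lifting supports, assuming that the replacement is graph preserving on the entire parameter space.

Let the solution function have a unique, non-degenerate maximum with $k$ coordinates off the boundary, and let the threshold exceed this maximum by a small $\varepsilon$. For all sufficiently large $n$, the best replacement with at most $n$ states needs $\Theta(\max\{1,(n\sqrt\varepsilon)^{-k}\})$ regions. The constants depend on the function and the space, and the construction uses the location of the maximum. For $k\ge1$, the least product of states and regions is thus $\Theta(\varepsilon^{-1/2})$, whereas any fixed locally monotone chain needs $\Omega(\varepsilon^{-k/2})$ regions.

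We also prove a lower bound for replacements whose states use arbitrary rational functions of one parameter each, as in the recent big-step transformation. For both classes, we give acyclic pMCs with $O(d)$ states on which the size of the replacement or the number of regions is doubly exponential in $d$.

**Keywords:** Verification · Parameter Synthesis · Markov Chains · Abstraction Refinement · Lower Bounds

## 1 Introduction

**Parameter lifting.** The transition probabilities of a pMC are functions of unknown parameters. Its *solution function* $f$ maps parameter values to the probability of reaching a target. The verification problem asks whether $f\le\lambda$ on a given parameter space. Junges et al. [1] compare several approaches to this problem, and parameter lifting [2] is the fastest on most of their benchmarks. It lets each state choose its own parameter values from a region, which yields an upper bound on $f$ by standard model checking. If this bound exceeds $\lambda$, the region is split.

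**Preprocessing.** Two pMCs with the same solution function may yield very different bounds. The implementation in [1] minimises the chain before lifting it. Heck et al. [3] transform the chain specifically to tighten the bounds, and report speed-ups of orders of magnitude. Even adding states can help.

**Example 1.** Consider a pMC that tosses a coin with bias $p\in[1/4,3/4]$ twice, and reaches the target on heads followed by tails. Then $f=p(1-p)\le1/4$. On the whole interval, lifting only yields the bound $9/16$.

Now toss the coin three times. If the outcomes are not all equal, move to the target with probability $1/3$. The solution function is again $p(1-p)$, but lifting yields a bound below $1/3$.

### 1.1 Problem statements

We call two pMCs *equivalent* if they have the same solution function.

> **The trade-off problem.** Given a pMC, a threshold and a number $n$, how many regions does parameter lifting need on the best equivalent pMC with at most $n$ states?

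The regions are also chosen optimally, so a lower bound applies to every splitting heuristic. The approximate synthesis problem of [1] allows a small part of the space to remain undecided, which gives a second question.

> **The approximate trade-off problem.** How many regions are needed if a fraction $\nu$ of the parameter space may remain uncovered?

The transitions must be restricted in some way, since a single transition labelled $f$ merely restates the verification problem. We consider the locally monotone pMCs of [1] and a class motivated by [3].

### 1.2 Solution approaches

**Lower bounds.** On a region that lifting accepts, the margin $\lambda-f$ is a weighted sum of non-negative slacks, one per state. Up to a positive factor, each slack is affine along each axis. The weights are expected numbers of visits, and in a chain with $n$ states their logarithms change at rate $O(n)$. The margin is therefore almost concave along each axis. Near a maximum of $f$ it is strictly convex, so accepted regions there must be small.

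**Upper bounds.** We write $1/f$ as a constant plus non-negative terms, using squares for the directions in which the maximum is interior. A chain with $O(m)$ states produces a square plus an offset $O(m^{-2})$ as the probability of an event. Lifting cannot make a probability negative, so only the offset is at risk. Splitting is then needed only within distance $O(1/m)$ of the maximum.

### 1.3 Overview of the paper

Section 2 fixes notation, and Section 3 states the problems and results formally. Sections 4 and 5 prove the lower and upper bounds for locally monotone pMCs. Section 6 treats big steps and the worst case. Section 7 discusses related work, and Section 8 concludes.

### 1.4 Contributions of this paper

We solve the trade-off problem up to constant factors for every solution function with a non-degenerate maximum. We solve its approximate version when this maximum is interior and equals the threshold. We further show that big steps do not avoid a doubly exponential worst case. To our knowledge, these are the first bounds that match the number of regions to the size of an optimal replacement.

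## 2 Preliminaries

### 2.1 Parametric Markov chains

The *parameter space* $X\subset\mathbb R^d$ is a product of closed intervals of positive length with rational endpoints. A *region* is a closed axis-parallel box in $X$, possibly of lower dimension.

A *pMC on $X$* has a finite set of states, an initial state $s_I$, a set $T$ of absorbing targets, and transition probabilities $P(s,t)$ that are rational functions with rational coefficients. We always require it to be well defined and **graph preserving on all of $X$**. That is, every $u\in X$ gives a Markov chain, and each $P(s,t)$ is either identically zero or positive on $X$.

The solution function $f(u)$ is the probability of reaching $T$ from $s_I$. A state is *inner* if it is not in $T$ but can reach $T$. Inner states are transient, and $G_s(u)$ denotes the expected number of visits to the inner state $s$.

**Definition 1 (Classes of pMCs).** A pMC is *locally monotone* [1] if each state $s$ has a multilinear polynomial $g_s$, positive on $X$, such that all $g_sP(s,t)$ are multilinear polynomials. It is *locally univariate* if the transitions leaving any one state depend on at most one parameter. The *degree* of a pMC is the sum of the degrees of the numerators and denominators of all its transitions.

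Rescaling or reflecting a parameter preserves both classes.

### 2.2 Certified regions

A *relaxed instantiation* on a region $B$ assigns a point $u_s\in B$ to every state $s$. It induces the Markov chain with transitions $P(s,t)[u_s]$.

**Definition 2 (Certified region).** A region is *certified* for a pMC $\mathcal D$ and a threshold $\lambda$ if every relaxed instantiation on it reaches $T$ with probability at most $\lambda$. We write $N(\mathcal D,\lambda)$ for the least number of certified regions that cover $X$. The *margin* is $\mu=\lambda-f$.

Subregions of certified regions are certified. On locally monotone pMCs, parameter lifting accepts exactly the certified regions [1, Sect. 7]. The interval Markov chains of [3] contain all relaxed instantiations, so every region accepted by that method is certified as well.

### 2.3 Perturbations

The following estimate is standard, cf. [5, 7].

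**Lemma 1.** *Consider two Markov chains with the same graph. Suppose that corresponding transitions out of $s$ differ by a factor of at most $e^{\theta_s}$, and let $\theta=\sum_s\theta_s$. Then the probabilities of reaching $T$ differ by a factor of at most $e^{2\theta}$, and so do the values $G_s$.*

*Proof.* By the matrix-tree theorem for forests [5, 6], each of these quantities is a quotient of two polynomials in the transition probabilities. The polynomials depend only on the graph and have non-negative coefficients. Each monomial has at most one factor from each state, so it changes by a factor of at most $e^\theta$. ∎

## 3 Formal Problem Statements

### 3.1 The optimal number of regions

Let $f$ be the solution function of a pMC on $X$, and let $f^*=\max_Xf$.

**Definition 3 (Non-degenerate maximum).** Suppose that $f$ has a unique maximiser $u^*$ in $X$. Coordinate $i$ is *free* if $u_i^*$ is not an endpoint of its interval. The maximum is *non-degenerate* if the Hessian of $f$ at $u^*$ in the free coordinates is negative definite, and $\partial_if(u^*)\ne0$ for all other coordinates.

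> **The formal trade-off problem.** Determine $N_f(n,\varepsilon)$, the minimum of $N(\mathcal D,f^*+\varepsilon)$ over all locally monotone pMCs $\mathcal D$ on $X$ with solution function $f$ and at most $n$ states.

> **The formal approximate trade-off problem.** Over the same pMCs, determine the least number $A_f(n,\nu)$ of regions that are certified for $\lambda=f^*$ and cover all but a fraction $\nu$ of $X$.

The minimum over an empty set is $\infty$. In both problems, an exact verifier accepts $X$ without splitting.

### 3.2 Results

**Theorem 1.** *Let $f$ have a non-degenerate maximum with $k$ free coordinates. There are positive constants $c,C,n_0,\varepsilon_0$, depending only on $f$ and $X$, such that for $0<\varepsilon\le\varepsilon_0$:*

- *(a) $N_f(n,\varepsilon)\ge\big(c/(n\sqrt\varepsilon)\big)^k$ for all $n\ge1$;*
- *(b) $N_f(n,\varepsilon)\le C\max\{1,(n\sqrt\varepsilon)^{-k}\}$ for all $n\ge n_0$;*
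- *(c) $N_f(n,\varepsilon)=1$ for all $n\ge C/\sqrt\varepsilon$.*

The lifted model has as many states as the pMC. The product of states and regions thus measures the total number of states that the model checker has to process.

**Corollary 1.** *Under the assumptions of Theorem 1, if $k\ge1$ then $\min_n\,n\cdot N_f(n,\varepsilon)=\Theta(\varepsilon^{-1/2})$.*

Indeed, (a) gives $N_f\ge N_f^{1/k}\ge c/(n\sqrt\varepsilon)$, and (c) attains this order. For $k=1$, the lower bound says that extra states at best pay for themselves. For $k\ge2$, they lower the cost from $\Omega(\varepsilon^{-k/2})$ to $\Theta(\varepsilon^{-1/2})$.

**Theorem 2.** *Let $f$ have a non-degenerate maximum in the interior of $X\subset\mathbb R^d$. For all sufficiently large $n$ and sufficiently small $\nu>0$,*
$$A_f(n,\nu)=\Theta\big(\max\{1,\,1/(n^d\nu)\}\big),$$
*with all constants depending only on $f$ and $X$.*

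The lower bounds in these two theorems do not extend to locally univariate pMCs, which express $p(1-p)$ by a single transition. A dependency between two parameters does limit that class.

**Theorem 3.** *Let $f=1/2-(p-q)^2/4$ on $X=[1/4,3/4]^2$, and let $\lambda=1/2+\varepsilon$ with $0<\varepsilon\le1/4$. Consider the locally univariate pMCs $\mathcal D$ on $X$ with solution function $f$.*

- *(a) If $\mathcal D$ has degree at most $n$ and $n\ln(4n)\le1/(1024\sqrt\varepsilon)$, then $N(\mathcal D,\lambda)\ge1/(1600\,\varepsilon\,n\ln(4n))$.*
- *(b) Some fixed $\mathcal D$ has $N(\mathcal D,\lambda)=O(1/\varepsilon)$.*
- *(c) Some $\mathcal D$ of degree $O(\varepsilon^{-1/2})$ has $N(\mathcal D,\lambda)=1$.*

At least $\Omega(\varepsilon^{-1/2})$ regions are needed throughout the range of (a). A further logarithmic factor in the degree brings the number down to one.

**Theorem 4.** *For every $d\ge1$ there is an acyclic pMC on $X=[1/4,3/4]^{d+2}$ with $O(d)$ states and $f<1/2$ on $X$. Its transitions are $p_i$, $1-p_i$, or constants with $O(\log(d+1))$ bits. Every equivalent pMC $\mathcal D$ on $X$ satisfies:*

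- *(a) $n\cdot N(\mathcal D,1/2)\ge2^{2^d}/80$, if it is locally monotone with $n$ states;*
- *(b) $n\ln(4n)\cdot N(\mathcal D,1/2)\ge2^{2^d}/256$, if it is locally univariate of degree $n$.*

The solution functions in Theorem 4 are polynomials of degree four. Decision procedures for the existential theory of the reals verify these instances in time $2^{O(d\log d)}$ [15].

## 4 Lower Bounds for Locally Monotone pMCs

This section proves the lower bounds in Theorems 1 and 2. We first describe the margin on a certified region, and then bound the size of such a region.

### 4.1 The margin on a certified region

The first lemma holds for every pMC on $X$.

**Lemma 2.** *Let $B$ be certified. There are a vector $v$, indexed by the states, and a constant $\kappa\ge0$ such that for all $u\in B$ and all inner states $s$,*
$$\sigma_s(u):=v_s-\sum_tP(s,t)[u]\,v_t\ \ge\ 0,$$
*and*
$$\mu(u)=\kappa+\sum_{s\text{ inner}}G_s(u)\,\sigma_s(u).\tag{1}$$

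*Proof.* By compactness, some relaxed instantiation $(u_s)$ on $B$ maximises the sum of the reachability probabilities of all states. Let $v$ be its vector of reachability probabilities, and let $\kappa=\lambda-v_{s_I}\ge0$. Then $\sigma_s(u_s)=0$.

Take any relaxed instantiation $(u'_s)$ on $B$. Let $v'$ be its vector of reachability probabilities and $Q$ its transition matrix on the inner states. The vectors $v$ and $v'$ agree on the other states. On the inner states we therefore have
$$v-v'=(I-Q)^{-1}\big(\sigma_s(u'_s)\big)_s .$$
The matrix $(I-Q)^{-1}=\sum_jQ^j$ is non-negative with a positive diagonal.

If $\sigma_s(u)<0$ for some $u\in B$, changing only $u_s$ to $u$ would give $v'\ge v$ and $v'\ne v$. This contradicts maximality. Choosing $u'_s=u$ for all $s$ gives (1). ∎

**Lemma 3 (Near-concavity).** *Let $\mathcal D$ be locally monotone with $n$ states. Let a certified region contain a segment parallel to axis $i$, with endpoints $u^-,u^+$, midpoint $u^0$ and length $2r$. Suppose that the segment has distance at least $\Delta>0$ from the two facets of $X$ orthogonal to that axis. Then*
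$$\mu(u^-)+\mu(u^+)\le2e^{5nr/\Delta}\,\mu(u^0).$$

*Proof.* On the line through the segment, $g_s$ and all non-zero $g_sP(s,t)$ are affine, and they are positive up to both facets. On the segment, their logarithmic derivatives thus have absolute value at most $1/\Delta$.

Lemma 1 applies to $u^0$ and $u^\pm$ with $\theta_s=2r/\Delta$. Hence $G_s/g_s$ changes by a factor of at most $e^{(4n+1)r/\Delta}$, and (1) yields
$$\mu(u^\pm)\le e^{5nr/\Delta}\Big(\kappa+\sum_s\frac{G_s(u^0)}{g_s(u^0)}\,(g_s\sigma_s)(u^\pm)\Big).$$
Each $g_s\sigma_s$ is affine on the segment. Adding the two inequalities proves the claim. ∎

### 4.2 Counting regions

**Proposition 1.** *Let $\mathcal D$ be locally monotone with $n$ states. Let $U\subseteq X$ be a $k$-dimensional cube of side $\rho$ with edges parallel to the axes $i\in J$, where $k=|J|\ge1$. Let $U$ have distance at least $\Delta>0$ from the facets of $X$ orthogonal to these axes. Suppose that $0\le\mu\le M$ and $\partial_i^2\mu\ge\gamma>0$ on $U$ for all $i\in J$. Then a certified region covers at most the fraction*
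$$\Big(\frac{40\,nM}{\rho\gamma\Delta}\Big)^k$$
*of the volume of $U$.*

*Proof.* An axis-parallel segment of length $2r$ in $U$ satisfies
$$\mu(u^-)+\mu(u^+)-2\mu(u^0)\ge\gamma r^2.\tag{2}$$
Taking $r=\rho/2$ shows that $M\ge\gamma\rho^2/8$. The claim is therefore trivial unless $5n\rho<\Delta$, which we now assume.

Let $2r$ be a side length of the intersection of $U$ with a certified region. We combine (2), Lemma 3 and the inequality $e^t-1\le2t$ for $0\le t\le1$ to get
$$\gamma r^2\le2(e^{5nr/\Delta}-1)M\le20\,nrM/\Delta .$$
Each of the $k$ sides thus has length at most $40nM/(\gamma\Delta)$. ∎

*Proof (Theorem 1(a)).* The case $k=0$ is trivial. Otherwise, let $U$ be the cube of side $\sqrt\varepsilon$ around $u^*$ in the free coordinates. For small $\varepsilon$, the constants $\gamma$ and $\Delta$ can be chosen depending only on $f$ and $X$. Taylor's theorem gives $M=O(\varepsilon)$. By Proposition 1, each certified region covers a fraction $O(n\sqrt\varepsilon)^k$ of $U$. ∎

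*Proof (Theorem 2, lower bound).* Rescale to $X=[0,1]^d$, and let $U$ be the cube of side $\rho=(2\nu)^{1/d}$ around $u^*$. At least half of $U$ must be covered. As $M=O(\rho^2)$, each certified region covers a fraction $O(n\rho)^d=O(n^d\nu)$ of $U$. ∎

## 5 Upper Bounds by Transforming the pMC

This section constructs equivalent pMCs that match the lower bounds. Sections 5.1 and 5.2 provide the building blocks, Section 5.3 decomposes the solution function, and Section 5.4 assembles and analyses the pMC.

### 5.1 Gadgets

A *gadget* is a locally monotone pMC on $X$ that almost surely ends in one of two exits, *success* and *failure*. It *computes* $\varphi$ with rational *scale* $\eta>0$ if it succeeds with probability $\eta\varphi$. Under a relaxed instantiation, its *relaxed value* $\hat\varphi\ge0$ is the success probability divided by $\eta$.

Running gadgets in sequence computes products. A constant random choice computes positive rational linear combinations, and can also lower a scale. Once scales are equal, a state with transitions $\pi_i$ computes $\sum_i\pi_i\varphi_i$. In each case, relaxed values combine by the same formula.

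The next lemma is the construction of Mossel and Peres [8], adapted to a box.

**Lemma 4.** *Let $a,b$ be real polynomials of degree at most $D$ with $0<a<b$ on $X$. Let $a',b'$ be rational polynomials of degree at most $D$ whose coefficients are sufficiently close to those of $a,b$. Then $a'/b'$ has a gadget of scale $1$. Uniformly in $a',b'$, its number of states is bounded and its relaxed values are bounded away from zero. Its parametric transitions come from a fixed finite set of affine functions that are positive on $X$.*

*Proof.* Choose a rational box $X'=\prod_i[l_i,r_i]$ that contains $X$ in its interior and on which $0<a<b$. A polynomial that is positive on a box has positive Bernstein coefficients in every sufficiently high degree [16]. Fix a degree $M\ge D$ that works for $a$ and $b-a$ on $X'$. By continuity, the Bernstein coefficients of nearby $a',b'$ satisfy $0<a'_J<b'_J$.

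For each $i$, toss a coin of bias $(u_i-l_i)/(r_i-l_i)$ exactly $M$ times. The probability that the vector of head counts is $J$ is the Bernstein basis polynomial with index $J$. Then succeed with probability $\xi a'_J$, fail with probability $\xi(b'_J-a'_J)$, and otherwise restart, where $\xi>0$ is a small rational number.

The success probability is $a'/b'$. Every relaxed value is a convex combination of the ratios $a'_J/b'_J$. ∎

After division by a constant, the lemma applies to every quotient of two polynomials that are positive on $X$.

### 5.2 Squaring with a ladder

The following gadget generalises the three tosses of Example 1. It rests on the classical fact, going back to Poincaré [9], that a quadratic without positive roots has a multiple with non-negative coefficients.

**Lemma 5 (Ladder).** *For each $m\ge3$ there is a rational $\delta\in(0,25/m^2]$ with the following property. Given a coin with heads probability $(1+q)/2$, there is a gadget that computes $q^2+\delta$ with scale $1/(1+\delta)$. It consists of $3m$ copies of the coin and $O(m)$ states with constant transitions. If, under a relaxed instantiation, every copy has heads probability at least $(1+t)/2$ for some $t\in(0,1)$, then the relaxed value is at least $t^2/16$.*

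Here a *coin* is any gadget of scale $1$, with success read as heads.

*Proof.* Put $s_l=\sin(l\vartheta)/\sin\vartheta$. Choose $\vartheta\in[\pi/m,\pi/(m-1))$ with rational cosine, and so close to $\pi/m$ that $s_{m-1}\ge1/2$. The recurrence $s_{l+1}=2\cos\vartheta\,s_l-s_{l-1}$ shows that all $s_l$ are rational. Moreover, $s_1,\dots,s_{m-1}>0\ge s_m$. Let $\delta=\tan^2(\vartheta/2)$, which is rational and at most $\vartheta^2\le25/m^2$.

Let $S=\sum_{l=1}^{m-1}s_la^{l-1}b^{m-1-l}$. The recurrence gives
$$(a^2-2\cos\vartheta\,ab+b^2)\,S=b^m-s_ma^{m-1}b+s_{m-1}a^m=:\sum_{l=0}^m\alpha_la^lb^{m-l}.$$
Define $\beta_l>0$ by $(a+b)^2S=\sum_l\beta_la^lb^{m-l}$. Then $0\le\alpha_l\le\beta_l$.

*Construction.* The gadget has one head rail and two tail rails, each with $m$ copies of the coin. One tail rail ends in success and the other in failure. A trial starts on the head rail, where every toss must be heads. After $l$ heads, for $0\le l\le m$, it leaves this rail with probability $\beta_l/(\beta_l+\dots+\beta_m)$. It then takes the successful tail rail with probability $\alpha_l/\beta_l$, and the other one otherwise. There it tosses the last $m-l$ coins, which must all be tails. Any wrong toss starts a new trial.

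*Value.* Let $a=(1+q)/2$ and $b=(1-q)/2$. The probability that a trial switches rails at $l$ and is completed is proportional to $\beta_la^lb^{m-l}$. The success probability is therefore
$$\frac{\sum_l\alpha_la^lb^{m-l}}{\sum_l\beta_la^lb^{m-l}}=a^2-2\cos\vartheta\,ab+b^2=\frac{q^2+\delta}{1+\delta}.$$

*Relaxed value.* We have $0<\pi-l\vartheta\le(m-l)\vartheta$ for $l<m$, and $\vartheta\le2\sin\vartheta$. Hence $s_l\le2(m-l)$ and $\beta_l\le8(m-l+1)$.

Let $A$ be the product of the heads probabilities on the head rail, divided by $\sum_l\beta_l$. A trial succeeds with probability at least $\alpha_mA\ge A/2$. Every tails probability is at most $1-t$ times every heads probability. A trial is thus completed with probability at most
$$A\sum_l\beta_l(1-t)^{m-l}\le8A\sum_{j\ge0}(j+1)(1-t)^j=8A/t^2 .$$
The success probability is at least $t^2/16$, and so is the relaxed value. ∎

**Example 2.** Let $f=\frac1d\sum_ip_i(1-p_i)$ on $[1/4,3/4]^d$ with $d\ge2$, and let $\lambda=1/4+\varepsilon$ with $\varepsilon=d^{-6}$. Apply Proposition 1 with $\rho=2\sqrt\varepsilon$, $M=2\varepsilon$, $\gamma=2/d$ and $\Delta=1/8$. It shows that every locally monotone pMC for $f$ with at most $d^2/320$ states needs at least $2^d$ regions.

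Now pick $i$ uniformly and run a ladder on the coin $p_i$. On failure, move to the target with probability $(1+\delta)/4$. This pMC has solution function $f$, and its lifted bound is at most $(1+\delta)/4$. With $O(d^4)$ states, a single region suffices.

### 5.3 Decomposing the solution function

Let $f$ have a non-degenerate maximum. We rescale and reflect so that $X=[0,1]^d$ and $u^*=(y^*,0)$. Here $u=(y,z)$, and $y$ collects the $k$ free coordinates.

As $f$ is not constant, graph preservation implies $0<f<1$ on $X$. Put $F=1/f$ and $F^*=1/f^*>1$. All rational functions below have denominators that are positive on $X$.

**Lemma 6.** *There are a rational $K>0$ and rational functions $w_j(y)>0$, $q_j(y)\in(-1,1)$ and $e_i(u)>0$ on $X$, with real coefficients, such that*
$$F=F^*+\pi_0\sum_{j=1}^{3k}w_jq_j^2+\sum_{i=1}^{d-k}\pi_ie_i,\qquad \pi_0=\frac1{1+K\sum_iz_i},\quad\pi_i=Kz_i\pi_0 .$$
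*The first $2k$ functions $q_j$ are the functions $\pm(y_l-y_l^*)$, and their weights $w_j$ are a rational constant.*

*Proof.* We use the following compactness fact twice. Let $\varphi,\psi$ be continuous on a compact set, with $\psi\ge0$, and with $\varphi>0$ wherever $\psi=0$. Then $\varphi+K\psi>0$ for all large $K$.

Let $E=F-F^*$, $E_0(y)=E(y,0)$ and $x=y-y^*$. The numerator of $E_0$ has no terms of degree below two in $x$. Hence $E_0=x^\top H(y)x$ for a symmetric matrix $H$ of rational functions. The matrix $H(y^*)$ is half the Hessian of $E_0$, so it is positive definite.

Adding a multiple of $(x^\top x)I-xx^\top$ to $H$ does not change $x^\top Hx$. On a unit vector $\xi$, the added form is non-negative. It vanishes only if $x=0$ or $\xi$ is parallel to $x$. In both cases $\xi^\top H\xi>0$, in the second because the maximiser is unique. By the compactness fact, we may assume that $H$ is positive definite for all $y\in[0,1]^k$.

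Choose a rational $c_0>0$ such that $H-2c_0I$ is still positive definite. The term $2c_0x^\top x$ gives the first $2k$ squares. The $LDL^\top$ factorisation of $H-2c_0I$ gives $k$ further squares with positive weights. It divides only by leading principal minors, which are positive. We rescale these squares so that $|q_j|<1$.

Next, setting the $z_i$ to zero one at a time and taking divided differences gives $E-E_0=\sum_iz_iv_i$ with rational functions $v_i$. We have $v_i(u^*)=\partial F/\partial z_i(u^*)>0$. Since $E\ge0$ vanishes only at $u^*$, the functions $e_i=E+v_i/K$ are positive for large $K$. Finally,
$$\Big(1+K\sum_iz_i\Big)E=E_0+\sum_iKz_ie_i .\qquad∎$$

### 5.4 The transformed pMC

Fix a sufficiently large integer $m$ and a sufficiently small tolerance $\tau>0$. All constants in this subsection are independent of $m$ and $\tau$.

**Rounding.** Choose a rational $F_0\in(F^*-\tau,F^*)$. In the functions $\pi_0,\pi_i$, replace each $z_i$ by $z_i+\omega$ for a small rational $\omega>0$. They are now positive on $X$ and still sum to one. Replace the coefficients of $w_j,q_j,e_i$ by nearby rationals, such that the first $2k$ functions $q_j$ become $\pm x_l$ with $x=y-\tilde y$ for a rational point $\tilde y$. We keep the names, and define $R$ by
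$$F=F_0+R+\pi_0\sum_jw_jq_j^2+\sum_i\pi_ie_i .\tag{3}$$

Write $R$ over the product of all denominators, and let $\omega$ and the rounding errors tend to zero. The denominator of $R$ tends coefficientwise to a polynomial $b$ that is positive on $X$ and independent of $\tau$. The numerator has bounded degree and tends to $(F^*-F_0)b$. A positive rational multiple of $R$ is therefore as close as we like to $(b/2)/b$.

Fix a rational constant $W$ exceeding $1+\max\sum_jw_j$ for the unrounded weights, and let $w_0=W-\sum_{j\ge1}w_j$. For sufficiently fine rounding, Lemma 4 gives gadgets of bounded size for $R$, all $w_j$, all $e_i$, and the coins $(1+q_j)/2$. For $j\le2k$, we instead use a single state as the coin.

**Assembly.** Using one ladder of length $m$ per square, we obtain gadgets with $O(m)$ states for
$$\Psi=\delta w_0+\sum_{j\ge1}w_j(q_j^2+\delta),\qquad\Phi=R+\pi_0\Psi+\sum_i\pi_i(e_i+W\delta).$$
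We have $\Psi=W\delta+\sum_{j\ge1}w_jq_j^2$. Hence (3) reads $F=\alpha+\Phi$ with $\alpha=F_0-W\delta$. For large $m$ and small $\tau$, we have $\alpha>1$.

Let $\eta$ be the scale of the gadget for $\Phi$, and let $\beta=1/(1+\alpha\eta)$. The initial state of the pMC $\mathcal D_{m,\tau}$ acts as follows.

- With probability $\beta$, it runs the gadget for $\Phi$. Success leads to a sink, and failure returns to the initial state.
- With probability $1-\beta$, it stops. It then moves to the target with probability $1/\alpha$, and to the sink otherwise.

The probability of reaching the target is
$$\frac{(1-\beta)/\alpha}{1-\beta+\beta\eta\Phi}=\frac1{\alpha+\Phi}=f .$$
Thus $\mathcal D_{m,\tau}$ is a locally monotone pMC on $X$ with $O(m)$ states and solution function $f$.

**Lifted bounds.** Under a relaxed instantiation, the target is reached with probability $\hat f=1/(\alpha+\hat\Phi)$. The gadget for $\Psi$ depends only on $y$. For a box $B\subseteq[0,1]^k$, let $\Gamma(B)$ be the minimum of $\hat\Psi-W\delta$ over the relaxed instantiations on $B$. Relaxed values are non-negative, so on the region $B\times[0,1]^{d-k}$ we have
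$$1/\hat f\ge F^*-\tau+\min\{\Gamma(B),0\}.\tag{4}$$
If $k=d$, then $\pi_0=1$, and we even have
$$1/\hat f\ge F^*-\tau+\Gamma(B).\tag{5}$$

Below, $\|x\|$ is the maximum norm of $x=y-\tilde y$.

**Lemma 7.** *Let $k\ge1$. There are constants $c\in(0,1]$ and $L$ such that for every $\rho>0$:*

- *(i) $O(1+(m\rho)^{-k})$ boxes with $\Gamma\ge c\rho^2/2$ cover the points of $[0,1]^k$ with $\|x\|\ge\rho$;*
- *(ii) $O(1+(m\rho)^{-k})$ boxes with $\Gamma\ge-c\rho^2/2$ cover the remaining points;*
- *(iii) if $\rho\ge L/m$, then $\Gamma([0,1]^k)\ge-c\rho^2/2$.*

*Proof.* We claim that there are constants $0<c\le1\le C$ such that:

1. $\Gamma(B)\ge-C/m^2$ for every $B$;
2. $\Gamma(B)\ge ct^2-C/m^2$ if $t>0$ and, for some $l$, we have $x_l\ge t$ on $B$ or $x_l\le-t$ on $B$;
3. $\Gamma(B)\ge c\|x\|^2-Cmh\,(m^{-2}+\|x\|^2)$ if $B$ contains $\tilde y+x$ and has sides at most $h$.

The first bound follows from $\hat\Psi\ge0$ and $\delta\le25/m^2$. The second follows from Lemma 5, applied to the ladder for $x_l$ or $-x_l$, whose coin is a single state.

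For the third, note that the gadget for $\Psi$ has $O(m)$ states. Its parametric transitions are affine and uniformly bounded away from zero. Lemma 1 therefore gives
$$\hat\Psi\ge e^{-O(mh)}\,\Psi(\tilde y+x)\ge e^{-O(mh)}\,(W\delta+c\|x\|^2),$$
and the bound follows from $e^{-t}\ge1-t$.

Let $L=\sqrt{2C/c}$. The first bound gives (iii). Put $t=\max\{\rho,L/m\}$. By the second bound, the at most $2k$ non-empty boxes $\{x_l\ge t\}$ and $\{x_l\le-t\}$ have $\Gamma\ge ct^2/2$. This settles the case $\rho\ge L/m$.

Otherwise, consider each radius $r=2^j\rho<L/m$ with $j\ge0$. Cover the shell $r\le\|x\|\le2r$ by those cells of a grid on $[0,1]^k$ that meet it, where the mesh is
$$h=\frac{c\,m\,r^2}{2C(1+4L^2)} .$$
By the third bound, these cells have $\Gamma\ge cr^2/2$. For $j=0$, the cells that meet $\{\|x\|\le\rho\}$ have $\Gamma\ge-c\rho^2/2$.

As $mr<L$, the number of cells used for radius $r$ is at most $(2+4r/h)^k=O((mr)^{-k})$. The sum over $j$ is geometric and is $O((m\rho)^{-k})$. ∎

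*Proof (Theorem 1(b) and (c)).* Let $\tau=\varepsilon/2$, and choose $m=\Theta(n)$ such that $\mathcal D_{m,\tau}$ has at most $n$ states. We may assume $f^*+\varepsilon\le1$, so that $F^*-\varepsilon\ge1/(f^*+\varepsilon)$. By (4), the region $B\times[0,1]^{d-k}$ is certified whenever $\Gamma(B)\ge-\varepsilon/2$.

For $k=0$, the gadget for $\Psi$ is constant and $\Gamma=0$, so $X$ is certified. For $k\ge1$, apply Lemma 7 with $\rho=\sqrt\varepsilon$. Parts (i) and (ii) give (b), and part (iii) gives (c). ∎

*Proof (Theorem 2, upper bound).* Take $m=\Theta(n)$ as before, $\rho=\nu^{1/d}/2$ and $\tau=c\rho^2/2$. By (5), the boxes of Lemma 7(i) are certified for $\lambda=f^*$. They leave a volume of at most $(2\rho)^d=\nu$ uncovered. ∎

## 6 Big Steps and the Worst Case

The big-step transformation [3] merges transitions over one parameter into polynomial transitions. This section treats all locally univariate pMCs, however they were obtained. Their slacks need not be affine, so Lemma 3 fails. Instead, we compare the four corners of a square.

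### 6.1 Locally univariate pMCs

**Proposition 2.** *Let $\mathcal D$ be locally univariate of degree at most $n$, where $n\ge1$. Fix values for all parameters except $p$ and $q$, which range over the same interval of length $\ell$. Suppose that the margin is then a positive constant times $a^2+(p-q)^2$, with $a>0$. Let $K=\ell/a$. If $n\ln(4n)\le K/256$, then*
$$N(\mathcal D,\lambda)\ge\frac{K^2}{100\,n\ln(4n)} .$$

*Proof.* Rescale the interval to $[0,1]$, so that $a=1/K$. Let $Z$ be the multiset of real parts of the complex zeros of all numerators and denominators of transitions in $p$ or $q$. Then $|Z|\le n$. The absolute logarithmic derivatives of these transitions at $t$ sum to at most
$$\chi(t)=\sum_{\zeta\in Z}\frac1{|t-\zeta|}.$$
Remove from $[0,1]$ the open intervals of radius $1/(4n)$ around the points of $Z$. The remainder $I'$ has length at least $1/2$ and at most $n+1$ components. It satisfies
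$$\int_{I'}\chi\le2n\ln(4n).\tag{6}$$

Take a cover by $N$ certified regions. Each meets the diagonal $p=q$ in an interval or not at all. Cut $I'$ at the endpoints of these intervals and at the multiples of $1/K$. This gives $H\le2N+n+1+K$ pieces. For each piece $[t,t']$, the length $h=t'-t$ is at most $1/K$, and the square $[t,t']^2$ is certified.

Apply Lemma 2 to this square. Each slack depends on at most one of $p$ and $q$, so
$$\sigma_s(t,t')+\sigma_s(t',t)=\sigma_s(t,t)+\sigma_s(t',t').$$
Let $\Lambda=\int_t^{t'}\chi$. By Lemma 1, the values of $G_s$ at any two corners differ by a factor of at most $e^{2\Lambda}$. Hence (1) gives
$$\mu(t,t')+\mu(t',t)\le e^{2\Lambda}\big(\mu(t,t)+\mu(t',t')\big).$$
This means $1+K^2h^2\le e^{2\Lambda}$. As $Kh\le1$, we obtain $\Lambda\ge K^2h^2/4$.

We sum over the pieces. By Cauchy–Schwarz, $\sum h^2\ge1/(4H)$, so (6) yields
$$H\ge A:=\frac{K^2}{32\,n\ln(4n)}.$$
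The assumption gives $A\ge8K$ and $n+1+K\le2K\le A/4$. Thus $N\ge3A/8$, which implies the claim. ∎

*Proof (Theorem 3).* The margin is $\frac14(4\varepsilon+(p-q)^2)$. Part (a) is Proposition 2 with $K=1/(4\sqrt\varepsilon)$.

For (b), let the initial state move to three states with probabilities $(1-q)^2$, $2q(1-q)$ and $q^2$. Let these move to the target with probabilities
$$\tfrac12-\tfrac{p^2}4,\qquad\tfrac12+\tfrac{p(1-p)}4,\qquad\tfrac12-\tfrac{(1-p)^2}4,$$
respectively, and to a sink otherwise. The solution function is $f$. The parameter $q$ occurs at only one state, and the three functions of $p$ are $1$-Lipschitz. Hence every region of width at most $\varepsilon$ in $p$ is certified.

For (c), a fair choice between the coins $p$ and $1-q$ gives a coin with heads probability $(1+p-q)/2$. Run a ladder on it with $m=O(\varepsilon^{-1/2})$ and $\delta\le4\varepsilon$. Move to the target with probability $1/4$ on success, and with probability $1/2+\delta/4$ on failure. The solution function is $f$, and every relaxed instantiation gives at most $1/2+\varepsilon$. ∎

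### 6.2 A doubly exponential family

A small margin need not come from a threshold with many digits. It can also be generated by repeated squaring.

*Proof (Theorem 4).* Let $t_i=2p_i-1\in[-1/2,1/2]$, and let
$$V=(t_1-\tfrac14)^2+\sum_{i=2}^d(t_i-t_{i-1}^2)^2+t_d^2+(t_{d+1}-t_{d+2})^2 .$$
If the first $d$ squares vanish, then $t_i=2^{-2^i}$ for $i\le d$, and so $t_d\ne0$. Hence $V>0$. Put $f=1/2-V/(8(d+2))$.

The polynomial $V$ has $O(d)$ monomials, of degree at most four. The absolute values of its coefficients sum to at most $4(d+2)$. For a monomial $t^e$, the numbers $(1\pm t^e)/2$ are the probabilities of an even and an odd number of tails in the corresponding tosses.

The pMC selects a term $c_et^e$ with probability $|c_e|/(4(d+2))$, and then reaches the target with probability $(1-\operatorname{sgn}(c_e)t^e)/2$. With the remaining probability, it decides by a fair coin. This pMC has the required form, and its solution function is $f$.

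Now fix $t_i=2^{-2^i}$ for $i\le d$, and let $a=2^{-2^d}$. The margin becomes a positive constant times $a^2+(t_{d+1}-t_{d+2})^2$.

For (a), apply Proposition 1 to the segment $t_{d+2}=0$, $|t_{d+1}|\le a$. The constant factor cancels, so we may take $\rho=2a$, $M=2a^2$, $\gamma=2$ and $\Delta=1/4$. Each certified region covers at most the fraction $80na$ of the segment.

For (b), let $K=1/a$. The claim is immediate if $n\ln(4n)>K/256$, and otherwise it follows from Proposition 2. ∎

## 7 Related Work and Discussion

**Parameter lifting.** The technique is due to Quatmann et al. [2]. Junges et al. [1] observe that its error vanishes as regions shrink, and list better splitting as future work. Theorem 1(a) limits what splitting can gain. The closest work is that of Heck et al. [3]. They introduce tightening transformations, show that these preserve the solution function, and evaluate the big-step transformation experimentally. Our lower bounds apply to every equivalent pMC in the two classes of Definition 1, whether or not it is tightening.

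**Complexity.** The verification problem is coETR-complete [4]. Our bounds concern one method, but they need no complexity assumption, and Theorem 1 applies already to one parameter. Repeated squaring is a standard source of doubly exponentially small values. Fomin, Grigoriev and Koshevoy [14] use an example of this kind to separate subtraction-free circuits from general ones.

**The cluster problem.** Branch-and-bound methods with first-order bounds are known to accumulate boxes near a non-degenerate optimum, with estimates of order $\varepsilon^{-d/2}$ [10, 11]. For a fixed pMC, the exponent in Theorem 1(a) is an instance of this effect. What is new here is a bound that is uniform over all equivalent chains, together with its exact dependence on their size.

**Finite memory.** That a chain with few states responds slowly to the bias of a coin underlies the lower bounds of Hellman and Cover [12] and of Leighton and Rivest [13]. Lemma 1 plays the same role here. Lemma 2 is the usual policy-improvement argument.

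**Positive polynomials.** Mossel and Peres [8] characterise the functions that finite automata can simulate with an unknown coin. Sum-of-squares representations under Hessian conditions are known in greater generality [18]. Lemma 6 gives a direct proof of the form that we need. The ladder realises the classical multiplier of a quadratic [9] with linearly many states, in a way that remains useful under relaxation.

**Scope.** The lower bounds assume that the replacement is a valid, graph-preserving pMC on all of $X$. They do not cover models that are valid only on the current region, or additional reasoning such as monotonicity checks [17]. The upper bounds count states, not bit lengths or solver time. They also use the location of the maximum. They thus determine the limit of preprocessing, but are not a practical algorithm.

## 8 Conclusion and Future Work

This paper determines how far equivalent, locally monotone pMCs can improve parameter lifting at a non-degenerate maximum with $k$ free coordinates. With $n$ states, the optimal number of regions is $\Theta(\max\{1,(n\sqrt\varepsilon)^{-k}\})$. For $k\ge1$, preprocessing can remove $k$ from the exponent of the product of states and regions, but it cannot bring this product below order $\varepsilon^{-1/2}$. The worst case is doubly exponential for both locally monotone and locally univariate replacements.

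**Future work.** It is open whether a transformation that does not know the maximum can attain the optimal trade-off. The exact trade-off for locally univariate pMCs between the two ends of Theorem 3 is also open, as is the case of pMCs that mix both kinds of states. Finally, it would be useful to extend the results to expected rewards and to decision processes.
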